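# A Short Proof of the Iusem–Seeger Theorem on the Radius of Pointedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a nonzero closed convex cone in a finite dimensional Hilbert space. Suppose that $K$ is not a ray and that its maximal angle $\theta$, attained by unit vectors $u,v\in K$, is at most 120 degrees. Iusem and Seeger proved that the distance from $K$ to the nonpointed cones is $\cos(\theta/2)$, and that $K+\mathbb{R}(u-v)$ realizes this distance. We give a short, self-contained proof of both assertions, with no case analysis. It rests on one self-adjoint linear map that sends $K+\mathbb{R}(u-v)$ into $K$. For angles strictly between 120 and 180 degrees, a multiple of this map gives an upper bound for the distance between these two cones, and the bound is sharp in dimension at least three.

*Mathematics Subject Classification:* 47L07, 52A20

## 1. Introduction

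Let $H$ be a real Hilbert space with $2\le\dim H<\infty$ and unit sphere $S_H$. We write $\Xi(H)$ for the collection of nonzero closed convex cones in $H$, and measure distances between them with the bounded Pompeiu-Hausdorff metric

$$\delta(K_1,K_2)=\sup_{\|x\|\le1}\big|\operatorname{dist}[x,K_1]-\operatorname{dist}[x,K_2]\big|. \tag{1}$$

Let $\mathcal M(H)$ consist of the members of $\Xi(H)$ that are not pointed, that is, those containing a line. The *radius of pointedness* of $K\in\Xi(H)$, introduced in [2], is

$$\rho(K)=\inf_{Q\in\mathcal M(H)}\delta(Q,K).$$

It is to be compared with $\sigma(K)=\cos(\theta_{\max}(K)/2)$, where

$$\theta_{\max}(K)=\max_{u,v\in K\cap S_H}\arccos\langle u,v\rangle$$

is the *maximal angle* of $K$. A pair $(u,v)$ attaining this maximum is called *antipodal*. The cone is *moderate* if $\theta_{\max}(K)\le 2\pi/3$. Our aim is a simple proof of the main theorem of [3].

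**Theorem 1 (Iusem and Seeger).** *Let $K\in\Xi(H)$ be a moderate cone other than a ray. Then:*

(a) *$\rho(K)=\sigma(K)$;*

(b) *for every antipodal pair $(u,v)$ of $K$, the cone $K+\mathbb R(u-v)$ belongs to $\mathcal M(H)$, and no member of $\mathcal M(H)$ is closer to $K$.*

The complete proof is in Sections 3–5. The only outside fact it needs is Moreau's description [5] of the projection $\pi_K$ onto a closed convex cone: for $x\in H$, the residual $p=x-\pi_K(x)$ satisfies

$$\langle p,\pi_K(x)\rangle=0\qquad\text{and}\qquad\langle p,y\rangle\le0\quad\forall y\in K. \tag{2}$$

Once a cone $K$ is fixed, we abbreviate

$$\theta=\theta_{\max}(K),\qquad c=\cos(\theta/2)=\sigma(K),\qquad s=\sin(\theta/2).$$

## 2. Link to earlier work

As in [3], we prove the two inequalities $\sigma(K)\le\rho(K)$ and $\delta(K+\mathbb R(u-v),K)\le\sigma(K)$. The difficulty lies in the second. In [3] it is reduced to cones with three generators, and then settled by examining the eight possible active sets of a complementarity problem, proving an auxiliary polynomial inequality, and minimizing over an arc of an ellipse. Lemma 2 below replaces all of this with one application of the Cauchy-Schwarz inequality.

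Iusem and Seeger later extended (a) to nonmoderate cones [4], using a different nearest cone that we recall in Section 6. (We cite [4] from memory, and none of our proofs depends on it.) That construction does not give (b), which concerns a larger cone and can fail without moderation [3, Proposition 5]. We know of no earlier proof of (b) other than the one in [3].

Two of our ingredients are known, and we reprove them. Proposition 1 is [3, Proposition 4], and the idea of testing on a line contained in the competing cone is taken from there. Lemma 1 is the first-order optimality condition for antipodal pairs, due to Iusem and Seeger [1]; see also [6]. Estimating the residual $p$ rather than the point $x$ is suggested by the Walkup-Wets theorem that polarity preserves $\delta$ [7], although we do not use that theorem. What we believe to be new is the map $T$ of Section 4, the estimate it yields, and Proposition 2.

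## 3. A lower bound for $\rho(K)$

**Proposition 1.** *Every $K\in\Xi(H)$ satisfies $\rho(K)\ge\sigma(K)$.*

*Proof.* Suppose that $\delta(Q,K)<c$ for some $Q\in\mathcal M(H)$, and choose a unit vector $h$ with $\pm h\in Q$. By (1), $\operatorname{dist}[\pm h,K]<c$. By (2) and Pythagoras' theorem, $\|\pi_K(\pm h)\|>s$. Normalizing these two projections gives $a,b\in K\cap S_H$ with

$$\langle h,a\rangle=\|\pi_K(h)\|>s,\qquad\langle -h,b\rangle=\|\pi_K(-h)\|>s.$$

Hence $\|a-b\|\ge\langle h,a-b\rangle>2\sin(\theta/2)$. The angle between $a$ and $b$ therefore exceeds $\theta$, a contradiction. □

## 4. Two lemmas on antipodal pairs

In this section $K\in\Xi(H)$ satisfies $0<\theta<\pi$. We fix an antipodal pair $(u,v)$ and put $L=\mathbb R(u-v)$. Since $u$ and $v$ are linearly independent, each $x\in H$ has a unique representation

$$x=\lambda u+\mu v+e,\qquad \lambda,\mu\in\mathbb R,\quad e\in\{u,v\}^\perp. \tag{3}$$

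**Lemma 1.** *If $x\in K$, then $\lambda\ge0$ and $\mu\ge0$.*

*Proof.* For $t\ge0$ we have $u+tx\in K$, so the maximality of $\theta$ gives

$$f(t)=\langle u+tx,v\rangle-\|u+tx\|\cos\theta\ \ge\ 0.$$

As $f(0)=0$, it follows that

$$0\le f'(0)=\langle x,v\rangle-\langle x,u\rangle\cos\theta=\mu\sin^2\theta.$$

Exchanging $u$ and $v$ gives $\lambda\ge0$. □

Now define a linear map $T:H\to H$ by averaging the vector (3) with $\mu u+\lambda v$:

$$Tx=\tfrac12\,(x+\mu u+\lambda v).$$

By Lemma 1, $T$ maps $K$ into $K$. It also annihilates $u-v$. Hence

$$T(K+L)\subset K. \tag{4}$$

The vectors $z=(u-v)/(2s)$ and $w=(u+v)/(2c)$ are orthonormal, with $u=sz+cw$ and $v=-sz+cw$. Directly from the definition,

$$Tz=0,\qquad Tw=w,\qquad Te=e/2\quad\forall e\in\{u,v\}^\perp. \tag{5}$$

In particular, $T$ is self-adjoint.

**Lemma 2.** *For every $x\in K+L$, one has $\operatorname{dist}[x,K]\le\max\{c,1/2\}\,\|x\|$.*

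*Proof.* Put $m=\max\{c,1/2\}$ and $p=x-\pi_K(x)$. By (2) and (4), we have $\|p\|^2=\langle p,x\rangle$ and $\langle p,Tx\rangle\le0$. Therefore

$$\|p\|^2\le\langle p,x-Tx\rangle=\langle p-Tp,x\rangle\le\|p-Tp\|\,\|x\|, \tag{6}$$

and it suffices to show that $\|p-Tp\|\le m\|p\|$.

Write $p=p_1z+p_2w+p_3$ with $p_1,p_2\in\mathbb R$ and $p_3\in\{u,v\}^\perp$. By (2), both $\langle p,u\rangle$ and $\langle p,v\rangle$ are nonpositive. Their product $c^2p_2^2-s^2p_1^2$ is thus nonnegative, which means that

$$p_1^2\le c^2(p_1^2+p_2^2). \tag{7}$$

From (5) and (7),

$$\|p-Tp\|^2=p_1^2+\tfrac14\|p_3\|^2\le c^2(p_1^2+p_2^2)+\tfrac14\|p_3\|^2\le m^2\|p\|^2.\qquad\square$$

## 5. Proof of the main result

*Proof of Theorem 1.* The hypotheses say that $0<\theta\le2\pi/3$. Thus Section 4 applies to any antipodal pair $(u,v)$, and $c\ge1/2$. The convex cone $Q=K+L$ contains the line $L$.

To see that $Q$ is closed, let $y_n+t_nz\to x$ with $y_n\in K$. If $(t_n)$ were unbounded, a subsequence of $y_n/|t_n|$ would converge to $z$ or to $-z$, but Lemma 1 excludes both vectors from $K$. So $t_n\to t$ along a subsequence, and then $x-tz\in K$. Hence $Q\in\mathcal M(H)$.

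Let $\|x\|\le1$ and $q=\pi_Q(x)$, so that $\|q\|\le1$. The inclusion $K\subset Q$ and the triangle inequality give

$$0\le\operatorname{dist}[x,K]-\operatorname{dist}[x,Q]\le\operatorname{dist}[q,K]. \tag{8}$$

By Lemma 2, the last term is at most $\max\{c,1/2\}=c$. Together with Proposition 1, this yields

$$c\le\rho(K)\le\delta(Q,K)\le c,$$

which proves (a) and (b). □

## 6. Closing remarks on the bound of 120 degrees

The proof shows where moderation enters. The map $T$ halves the vectors orthogonal to $u$ and $v$, and the resulting error $1/2$ is harmless exactly when $\cos(\theta/2)\ge1/2$. For wider cones, a multiple of $T$ gives the best possible estimate. The next result, which is not needed for Theorem 1, is a quantitative form of [3, Proposition 5].

**Proposition 2.** *Let $2\pi/3<\theta<\pi$ and $d=1/(1-2\cos\theta)$. Then $d>\cos(\theta/2)$, and*

$$\delta(K+\mathbb R(u-v),K)\le d$$

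*for every $K\in\Xi(H)$ with maximal angle $\theta$ and every antipodal pair $(u,v)$ of $K$. If $\dim H\ge3$, equality holds for some such cone and pair.*

*Proof.* Put $k=1-2d$, so that $0<k<1/3$. From $4ds^2=1+d$ we get

$$c^2+k^2s^2=1-4d(1-d)s^2=d^2. \tag{9}$$

In particular, $d>c$.

The map $T'=2(1-d)T$ is self-adjoint and satisfies (4), so (6) holds for it. By (5), (7) and (9),

$$\begin{aligned}\|p-T'p\|^2&=k^2(p_1^2+p_2^2)+(1-k^2)p_1^2+d^2\|p_3\|^2\\&\le(c^2+k^2s^2)(p_1^2+p_2^2)+d^2\|p_3\|^2=d^2\|p\|^2.\end{aligned}$$

Hence $\operatorname{dist}[x,K]\le d\|x\|$ on $K+L$. The closedness of $K+L$ and inequality (8) did not use moderation, so the upper bound follows.

For the equality case, take orthonormal vectors $z,w,e$, and define $\eta>0$ by $d\eta^2=2ks^2$. Let $K$ be generated by

$$u=sz+cw,\qquad v=-sz+cw,\qquad y=v+(2sc/\eta)\,e.$$

Any two vectors of $K$ have the form $a=a'+\alpha e$ and $b=b'+\beta e$, with $\alpha,\beta\ge0$ and $a',b'$ in the cone generated by $u,v$. Since $\cos\theta<0$,

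$$\langle a,b\rangle\ge\langle a',b'\rangle\ge\|a'\|\|b'\|\cos\theta\ge\|a\|\|b\|\cos\theta.$$

So $K$ has maximal angle $\theta$, and $(u,v)$ is antipodal. Consider

$$n=cz-sw+\eta e,\qquad x=cz+ksw+d\eta e.$$

We have $\langle n,u\rangle=\langle n,y\rangle=0$ and $\langle n,v\rangle<0$, so $\langle n,\cdot\rangle\le0$ on $K$. Also, $x-(ks/c)y$ is a multiple of $z$, so $x\in K+L$. The choice of $\eta$ gives $\langle n,x\rangle=c^2+ks^2=\|x\|^2$, while (9) gives $\|x\|=d\|n\|$. Consequently,

$$\operatorname{dist}[x,K]\ge\langle n,x\rangle/\|n\|=d\|x\|,$$

and $\delta(K+L,K)\ge d$. □

*Remark.* In the example just constructed, $K+L$ is not a nearest nonpointed cone. For any cone with $0<\theta<\pi$, the distance $c$ is achieved by the cone of [4], namely

$$Q_0=(K\cap L^\perp)+L.$$

Here is a verification. The sum is orthogonal, so $Q_0$ is closed and belongs to $\mathcal M(H)$.

If $x=y+tz$ with $y\in K\cap L^\perp$, then $\operatorname{dist}[x,K]\le c|t|\le c\|x\|$, because $\|z-su\|=\|-z-sv\|=c$.

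Conversely, write $x\in K$ as in (3) and assume, by symmetry, that $\lambda\ge\mu\ge0$. Then $x+(\lambda-\mu)v\in K\cap L^\perp$, so

$$\operatorname{dist}[x,Q_0]\le(\lambda-\mu)\operatorname{dist}[v,L]=(\lambda-\mu)c\le c\|x\|,$$

where the last step uses $\|x\|^2\ge(\lambda-\mu)^2s^2+(\lambda+\mu)^2c^2\ge(\lambda-\mu)^2$.

The second inequality in (8) holds for any two closed convex cones. Applying it in both directions gives $\delta(Q_0,K)\le c$, and so $\rho(K)=c$ by Proposition 1. Thus, when $\dim H\ge3$, conclusion (b) of Theorem 1 fails for some cone at every maximal angle in $]2\pi/3,\pi[$, whereas (a) persists.
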